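# Optimal High-SNR Error Decay for Source Enumeration in Antenna Arrays With Unknown Noise Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bayesian information criterion (BIC) variant of Huang *et al.* has a penalty that depends on the signal-to-noise ratio (SNR). We determine how much such dependence can achieve at high SNR. The setting has $m$ antennas, $n$ snapshots, between one and $K$ Gaussian sources with $2\le K<\min(m,n)$, white Gaussian noise of unknown power, and an unknown array response. Fix $m,n$, and prescribe a polynomial decay order, at most $n-k+1$, for the false-alarm probability with $k$ sources. We prove that the best decay order of the missed-detection probability is then given by a water-filling formula. One eigenvalue test attains it for all profiles of source powers simultaneously. For sources of comparable strength, the best order of the total error is the positive root of $E^2+NE=N(n-K+1)$, where $N=(m-K)(n-K)$. A new BIC penalty attains this order, whereas the original variant has an error floor. If $K$ is fixed, $m/n\to c\in(0,1)$, and the signal eigenvalues grow linearly in $m$, the optimal worst-case error is $m^{-(1+o(1))n}$. The new penalty attains this exponent, and the original reaches at most a fraction $c/2$ of it.**

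***Index Terms*—Adaptive antenna array, Bayesian information criterion (BIC), diversity order, high-SNR consistency, source enumeration.**

## I. Introduction

Subspace methods for direction finding and beamforming take the number of sources as an input. This number is usually inferred from the sample eigenvalues, without knowledge of the noise power or the array response. A wrong count corrupts the later processing even when the signals are strong. It is therefore important to know how fast the probability of a wrong count can fall with the signal-to-noise ratio (SNR).

The standard enumerators are sequential hypothesis tests [2], [3] and information criteria [4], [5]. Most of their theory lets the number of snapshots $n$ grow, alone or together with the number of antennas $m$. This includes high-dimensional consistency results [6], [7] and error exponents for detecting one source [8]. For large arrays, Huang *et al.* [1] proposed a Bayesian information criterion (BIC) whose penalty function (PF) contains estimates of the source SNRs. They proved that its false-alarm probability vanishes as the array grows, and they left consistency in SNR aside.

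High-SNR behavior has been studied mainly in linear regression. Ding and Kay [9] showed that the classical criteria have an error floor there, and consistent penalties are given in [9]–[11]. For arrays, Mariani *et al.* [12] tuned a constant penalty to set the height of the floor. The exponentially embedded family (EEF) criterion [13] and the eigenvalue-ratio rule [14] adapt to the signal strength. Decay orders in SNR, called diversity orders, have been studied for binary spectrum sensing [15]. To our knowledge, the best possible orders for source enumeration have not been determined.

We determine them in this paper. The obstruction is that an unusual noise realization at one SNR looks like a faded extra source at a higher SNR. Quantifying this gives a lower bound for every enumerator that does not know the array response. A sequential test meets the bound for every power profile, and a change of the PF in [1] is enough to attain the best worst-case order. The upper bounds are nonasymptotic, so they also apply to large arrays. Our exponent calculations follow Zheng and Tse [16]. The test uses Hoeffding's principle of thresholding a large-deviation rate [17].

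Section II gives the model. Section III examines the criterion of [1] and introduces two new rules. Section IV proves their optimality, Section V compares them with existing rules, and Section VI concludes.

## II. Problem Formulation

The array output is

$$\mathbf x_t=\mathbf A\mathbf s_t+\mathbf w_t,\qquad t=1,\dots,n. \tag{1}$$

As in [1], the columns of $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ are independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ vectors with $\mathbf R=\mathbf A\mathbf R_s\mathbf A^H+\tau\mathbf I_m$. With $d$ sources, the eigenvalues of $\mathbf R$ are $\lambda_1\ge\dots\ge\lambda_d>\lambda_{d+1}=\dots=\lambda_m=\tau$. Those of $\mathbf X\mathbf X^H/n$ are $\ell_1\ge\dots\ge\ell_m$. We assume

$$1\le d\le K,\qquad 2\le K<r\triangleq\min(m,n).$$

The source-free case has no SNR and is treated in Remark 1.

Define the SNR $\rho$ and the *power profile* $\boldsymbol\gamma$ by

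$$\rho=\lambda_d/\tau,\qquad \lambda_i=\tau\rho^{\gamma_i}. \tag{2}$$

Thus $\gamma_1\ge\dots\ge\gamma_d=1$, and $\gamma_i=0$ for $i>d$. If the sources are fixed and $\tau\to0$, the profile tends to the *flat* profile $\gamma_1=\dots=\gamma_d=1$. Other profiles describe near–far situations.

An *enumerator* is any integer-valued, possibly randomized, function $\hat d$ of $\mathbf X$. It may depend on $m,n,K$ but not on $\mathbf R$, so the same rule is used at every SNR. Let $P_{\rm fa}(\boldsymbol\gamma,\rho)$ and $P_{\rm md}(\boldsymbol\gamma,\rho)$ be the suprema of $\Pr(\hat d>d)$ and $\Pr(\hat d<d)$ over $\tau>0$ and over the eigenvectors of $\mathbf R$. For a rule based on ratios of sample eigenvalues, these probabilities depend on neither. The diversity orders are

$$D_{\rm fa}(\boldsymbol\gamma)=\liminf_{\rho\to\infty}\frac{-\log P_{\rm fa}(\boldsymbol\gamma,\rho)}{\log\rho},\qquad D_{\rm md}(\boldsymbol\gamma)=\liminf_{\rho\to\infty}\frac{-\log P_{\rm md}(\boldsymbol\gamma,\rho)}{\log\rho}, \tag{3}$$

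with $m,n$ fixed.

We write $N_k=(m-k)(n-k)$, so that $N_{k-1}-N_k=m+n-2k+1$ and $N_r=0$. The letter $C$ denotes constants depending only on $K$, and $\kappa$ denotes positive constants depending only on $m,n$. Both may change from line to line.

## III. SNR-Dependent Criteria for Source Enumeration

### A. Existing BIC Variant

Let $a(k)=(m-k)^{-1}\sum_{i>k}\ell_i$. Up to a term independent of $k$, minus twice the maximized log-likelihood is

$$\mathcal L(k)=2n\Big[\sum_{i\le k}\log\ell_i+(m-k)\log a(k)\Big]. \tag{4}$$

Put $z_j=\ell_j/a(j)$ and $\Delta_j=\log(\ell_j/\ell_{j+1})$. Then $\mathcal L(j-1)-\mathcal L(j)=2nq_j$, where

$$q_j=(m-j+1)\log\Big(1+\frac{z_j-1}{m-j+1}\Big)-\log z_j. \tag{5}$$

As a function of $z_j\ge1$, this increases from zero to infinity.

For $m<n$, the rule of [1] minimizes

$$\mathrm{BIC}(k)=\mathcal L(k)+mk\log(2n)-m\sum_{i\le k}\log\frac{\ell_i}{a(k)} \tag{6}$$

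over $0\le k\le K$. Its increment at the true order is

$$\begin{aligned}\mathrm{BIC}(d+1)-\mathrm{BIC}(d)&=m\log(2n)-2nq_{d+1}-m\log z_{d+1}-md\log\frac{a(d)}{a(d+1)}\\&\le m\log(2n)-2nq_{d+1}.\end{aligned} \tag{7}$$

The signal eigenvalues have cancelled, so the SNR term gives no protection against an extra source. Appendix A proves the following consequence.

*Proposition 1:* Let $m<n$ and $d<K$, and let $\hat d$ minimize (6).

1. For fixed $m,n$, we have $\Pr(\hat d\ne d)\ge\kappa$ at all sufficiently large $\rho$.
2. If $K$ is fixed, $m,n\to\infty$, $m/n\to c\in(0,1)$, and $\rho/\log n\to\infty$, then $\Pr(\hat d\ne d)\ge n^{-(1+o(1))m/2}$.

### B. Proposed Rules

To remove the floor, the evidence demanded of a new source must grow with the strength of the sources already accepted. Choose target false-alarm orders $\alpha_1,\dots,\alpha_{K-1}>0$, and set

$$S_k=\sum_{j=k+1}^K(n-j)q_j,\qquad \hat d_{\rm S}=\min\{1\le k<K:\ S_k\le\alpha_k\Delta_k\}, \tag{8}$$

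with $\hat d_{\rm S}=K$ if the set is empty. This is a sequential test in the tradition of [2], with a data-dependent threshold.

The second rule keeps the likelihood term of (6) and changes only the PF. For a target order $E>0$, it is

$$\hat d_{\rm B}=\arg\min_{1\le k\le K}\Big\{\mathcal L(k)+\frac{2nE}{n-k}\log\frac{\ell_1}{\ell_k}\Big\}. \tag{9}$$

Both rules are also defined for $m\ge n$. They are summarized in Table I.

**TABLE I. Summary of the Proposed Rules**

| Step | Operation |
|---|---|
| 1 | Compute the trace and the $K+1$ largest eigenvalues of $\mathbf X\mathbf X^H/n$. |
| 2 | Form $a(k)$, $q_k$, and $\Delta_k$ for $k\le K$. |
| 3 | Apply (8) for prescribed false-alarm orders, or (9) with $E=E^\star$ from (16) for the best worst-case order. |

## IV. Performance Analysis

### A. Probabilities of False Alarm and Missed Detection

For a profile with $d\ge2$ sources and for $1\le k<d$, define

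$$\Phi(w)=\sum_{i=1}^r(m+n-2i+1)(w-\gamma_i)^+,\qquad \Psi_k(w)=(n-k)\sum_{i>k}(\gamma_i-w)^+. \tag{10}$$

Let the *water level* $w_k\in(0,\gamma_k)$ be the unique root of

$$\Phi(w)=\alpha_k(\gamma_k-w), \tag{11}$$

and put

$$M(\boldsymbol\gamma)=\min_{1\le k<d}\Psi_k(w_k). \tag{12}$$

Here $\Psi_k(w)$ is the cost, in exponent, for all but $k$ sources to fade to the level $\rho^w$. Likewise, $\Phi(w)$ is the cost for noise of power $\rho^w$ to imitate the part of the spectrum below that level.

*Theorem 1:* Let $0<\alpha_k\le n-k+1$ for $1\le k<K$, and put $L=2+\log(\lambda_1/\tau)$. For all $m,n>K$ and all $\mathbf R$,

$$\begin{aligned}\Pr(\hat d_{\rm S}>d)&\le L^{C(m+n)}\rho^{-\alpha_d}&&(d<K),\\ \Pr(\hat d_{\rm S}<d)&\le L^{C(m+n)}\rho^{-M(\boldsymbol\gamma)}&&(d\ge2).\end{aligned} \tag{13}$$

In particular, $D_{\rm fa}(\boldsymbol\gamma)\ge\alpha_d$ and $D_{\rm md}(\boldsymbol\gamma)\ge M(\boldsymbol\gamma)$.

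The proof is in Appendix B. Taking $k=d-1$ in (12) gives $M(\boldsymbol\gamma)<n-d+1$. By Theorem 2 below, a false-alarm order above $n-d+1$ would therefore not improve the order of the total error with $d\ge2$ sources.

*Remark 1:* Fix $T$, and use any other enumerator whenever $\ell_1/\ell_{K+1}\le T$. For $d\ge1$, this event has probability at most $\rho^{-n+o(1)}$, by (B.1) and Lemma 4 with $k=0$. The orders in Theorem 1 are unaffected. The proposed test can thus be combined with a rule designed for low SNR or for $d=0$.

### B. Lower Bound for Arbitrary Enumerators

Fix a profile with $d\ge2$, an index $1\le k<d$, and a level $0\le w<\gamma_k$. Put $y_i=\gamma_i$ for $i\le k$ and $y_i=\min(\gamma_i,w)$ for $k<i\le r$. Consider the set of data matrices

$$\mathcal B=\{\mathbf X:\ 4^{-i}\le n\ell_i\,\rho^{-y_i}\le2\cdot4^{-i},\ \ i=1,\dots,r\}. \tag{14}$$

Such data can also arise from $k$ sources in noise of power $\rho^w$. That scenario has SNR $\rho'=\rho^{\gamma_k-w}$ and profile $\gamma_i'=(\gamma_i-w)/(\gamma_k-w)$ for $i\le k$.

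*Lemma 1:* Let $U_{\mathcal B}$ be the uniform distribution on $\mathcal B$. There are mixtures $Q$ and $Q'$ of data distributions with parameters $(\boldsymbol\gamma,\rho)$ and $(\boldsymbol\gamma',\rho')$, respectively, such that, as measures,

$$Q\ge\kappa\rho^{-\Psi_k(w)}U_{\mathcal B},\qquad Q'\ge\kappa\rho^{-\Phi(w)}U_{\mathcal B}.$$

The proof is in Appendix C.

*Theorem 2:* Fix $m,n$ and $\alpha_1,\dots,\alpha_{K-1}>0$. Suppose that an enumerator has $D_{\rm fa}\ge\alpha_k$ at every profile with $k<K$ sources. Then $D_{\rm md}(\boldsymbol\gamma)\le M(\boldsymbol\gamma)$ at every profile with $2\le d\le K$ sources.

*Proof:* The decision $\hat d>k$ is a false alarm under $Q'$, and $\hat d\le k$ is a missed detection under $Q$. Their probabilities under $U_{\mathcal B}$ sum to one. Lemma 1 therefore gives

$$\rho^{\Phi(w)}P_{\rm fa}(\boldsymbol\gamma',\rho')+\rho^{\Psi_k(w)}P_{\rm md}(\boldsymbol\gamma,\rho)\ge\kappa. \tag{15}$$

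For $w<w_k$ we have $\Phi(w)<\alpha_k(\gamma_k-w)$, so the first term tends to zero. Hence $D_{\rm md}(\boldsymbol\gamma)\le\Psi_k(w)$. Let $w\uparrow w_k$ and minimize over $k$. ∎

For $\alpha_k\le n-k+1$, Theorems 1 and 2 match. No enumerator meeting the false-alarm targets has a better missed-detection order than (8), even at a single profile.

### C. Optimal Order of the Total Error

For $\delta\ge0$, consider all profiles with $1\le d\le K$ and $\gamma_1\le1+\delta$. Equivalently, the dynamic range satisfies $\lambda_1/\lambda_d\le\rho^\delta$. Let $D(\delta)$ be the infimum of $\min(D_{\rm fa},D_{\rm md})$ over these profiles. Put $F=n-K+1$ and $N=N_K$, and let $E^\star$ be the positive root of

$$\frac EF+\frac{\delta E}N+\frac{E^2}{FN}=1,\qquad\text{that is,}\qquad E^\star=\frac{\sqrt{(N+\delta F)^2+4FN}-(N+\delta F)}2. \tag{16}$$

*Theorem 3:* Every enumerator has $D(\delta)\le E^\star$. The criterion (9) with $E=E^\star$ attains equality. More precisely, whenever $\lambda_1/\lambda_d\le\rho^\delta$,

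$$\Pr(\hat d_{\rm B}\ne d)\le L^{C(m+n)}\rho^{-E^\star}. \tag{17}$$

*Proof:* Appendix B proves (17). For the converse, take $d=K$, $k=K-1$, and $\boldsymbol\gamma=(1+\delta,\dots,1+\delta,1)$. Then $\boldsymbol\gamma'$ is flat. For $0\le w<1$, inequality (15) reads

$$\rho^{Nw}P_{\rm fa}(\boldsymbol\gamma',\rho^{1+\delta-w})+\rho^{F(1-w)}P_{\rm md}(\boldsymbol\gamma,\rho)\ge\kappa. \tag{18}$$

Let $0<E\le D(\delta)$ be finite, and put $w^\ast=E(1+\delta)/(N+E)$. For $w<\min(1,w^\ast)$, the first term tends to zero, so $E\le F(1-w)$. Since $E>0$, this forces $w^\ast<1$ and $E\le F(1-w^\ast)$. The last inequality is equivalent to $E\le E^\star$. ∎

*Remark 2:* Knowing the response of a half-wavelength uniform linear array raises the best order by at most the factor $n/(n-K)$. To see this, use orthogonal steering vectors as common eigenvectors of three matrices:

- $\mathbf R_0$ has eigenvalues $\rho^{1+\delta}$ ($K-1$ times), $\rho^w$, and $1$ ($m-K$ times).
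- $\mathbf R_1$ is obtained by raising the last $m-K$ eigenvalues of $\mathbf R_0$ to $\rho^w$. It has $K-1$ sources.
- $\mathbf R_2$ is obtained by raising the $K$th eigenvalue of $\mathbf R_0$ to $\rho$. It has $K$ sources.

Since $\mathbf R_0\preceq\mathbf R_i$, the data density under $\mathbf R_0$ is at most $(\det\mathbf R_i/\det\mathbf R_0)^n$ times that under $\mathbf R_i$. Hence

$$\rho^{n(m-K)w}\Pr\nolimits_{\mathbf R_1}(\hat d\ge K)+\rho^{n(1-w)}\Pr\nolimits_{\mathbf R_2}(\hat d<K)\ge1. \tag{19}$$

This is (18) with $(F,N)$ replaced by $(n,n(m-K))$. The claim follows because $E^\star$ is increasing and homogeneous of degree one in $(F,N)$.

### D. General Asymptotic Regime

Let $P_{\rm e}$ be the supremum of $\Pr(\hat d\ne d)$ over all $\mathbf R$ with $1\le d\le K$, SNR $\rho$, and $\lambda_1/\lambda_d\le\rho^\delta$.

*Corollary 1:* Fix $K$ and $\delta$. Let $m,n\to\infty$ with $m/n\to c\in(0,\infty)$, and let $\rho\to\infty$ at any rate. Every enumerator has $P_{\rm e}\ge(1+\rho^n)^{-1}$. The criterion (9) with $E=E^\star$ has $P_{\rm e}=\rho^{-(1+o(1))n}$.

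*Proof:* The lower bound is (19) for flat profiles and $w=0$. By (16), $0<1-E^\star/F\le(1+\delta)n/N\to0$, so $E^\star/n\to1$. Since $\log L=o(\log\rho)$, the upper bound follows from (17). ∎

In the growing-array experiments of [1], the directions and the per-antenna SNR are fixed. The signal eigenvalues are then of order $m$, and the dynamic range is bounded. The optimal error is $m^{-(1+o(1))n}$. By Proposition 1, the error of (6) is at least $m^{-(1+o(1))cn/2}$ for $c<1$ and $d<K$. Its exponent can thus be improved by a factor of at least $2/c$, and (9) realizes all of the available improvement.

## V. Comparisons and Numerical Results

### A. Orders of Existing Rules

Consider any criterion $\mathcal L(k)+\mathcal P(k)$ such that $\mathcal P(K)-\mathcal P(K-1)\le o(\log(\ell_1/\ell_r))$ as $\ell_1/\ell_r\to\infty$. This covers constant penalties and (6). It also covers EEF-type penalties, which are proportional to the logarithm of the log-likelihood ratio against white noise.

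Use the set $\mathcal B$ from the proof of Theorem 3, with $\delta=0$ and $0<w<1$. On it, Lemma 2 with $s=1$ gives $q_K\ge w\log\rho-O(1)$. For large $\rho$, the criterion therefore prefers $K$ to $K-1$ throughout $\mathcal B$. Lemma 1 yields $D(0)\le Nw/(1-w)$. Letting $w\to0$ shows that every such criterion has order zero.

The eigenvalue-ratio rule [14] maximizes $\Delta_k$. On the set $\mathcal B$ from the same proof, for general $\delta$, it fails to select $K$ when $w<(1+\delta)/2$ and $\rho$ is large. Lemma 1 then gives $D(\delta)\le F(1-\delta)^+/2$.

### B. Values of the Optimal Orders

Table II evaluates the formulas. It does not report simulations.

**TABLE II. Worst-Case Diversity Orders**

| $(m,n,K)$ | Ratio rule, $\delta=0$ (upper bound) | $E^\star$, $\delta=0$ | Ratio rule, $\delta=1$ | $E^\star$, $\delta=1$ |
|---|---|---|---|---|
| $(3,4,2)$ | 1.5 | $\sqrt7-1\approx1.65$ | 0 | 1.00 |
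| $(4,3,2)$ | 1 | $\sqrt5-1\approx1.24$ | 0 | 0.83 |
| $(8,8,3)$ | 3 | 5.00 | 0 | 4.25 |
| $(15,60,4)$ | 28.5 | 52.52 | 0 | 48.65 |
| $(60,15,4)$ | 6 | 11.77 | 0 | 11.56 |

Although the criterion of [1] is extended to $m>n$ by swapping the two, the optimal order is not symmetric in them. The snapshots set the ceiling $F$. The antennas determine how closely it is approached and how much dynamic range is tolerated.

The usual approximation of missed detection by the event $\hat d=d-1$ can fail for the optimal test. Take $m=4$, $n=10$, $K=3$, $\alpha_1=\alpha_2=3$, and $\boldsymbol\gamma=(3,1,1)$. Then $w_1=0.9$ and $w_2=0.3$, so $\Psi_1(w_1)=1.8$ and $\Psi_2(w_2)=5.6$. The missed-detection order of (8) is exactly $1.8$. By (B.7), missing just one source has order at least $5.6$. The dominant error loses both weak sources together.

## VI. Conclusion

For Gaussian sources in white Gaussian noise, with unknown noise power and array response, we have found the exact tradeoff between the high-SNR orders of false alarm and missed detection, for false-alarm orders up to $n-k+1$. The criterion of [1] has order zero because its SNR term cancels between neighboring models. A PF proportional to $\log(\ell_1/\ell_k)$ attains the best worst-case order, and it also attains the optimal exponent for large arrays at diverging SNR. These results concern exponents. The factor $L^{C(m+n)}$ is not optimized, and we claim no advantage near the low-SNR detection threshold.

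## Appendix A: Proof of Proposition 1

In Appendices A and B, the rules depend only on eigenvalue ratios. We may therefore take $\tau=1$, $\mathbf R$ diagonal, and $\mathbf X=\mathbf R^{1/2}\mathbf G$. Here $\mathbf G$ is standard Gaussian, meaning that its entries are independent $\mathcal{CN}(0,1)$ variables. We write $\sigma_i(\cdot)$ for the $i$th largest singular value.

By (7), the event $\mathcal A=\{q_{d+1}>\frac m{2n}\log(2n)\}$ implies $\hat d\ne d$. Obtain $\mathbf R'$ by raising the $(d+1)$th diagonal entry of $\mathbf R$ to $\nu\in[1,\rho]$. Let $V$ be the squared norm of row $d+1$ of $\mathbf X$. The likelihood ratio of $\mathbf R$ to $\mathbf R'$ is $\nu^ne^{-(1-1/\nu)V}\ge e^{-V}$. Thus

$$\Pr\nolimits_{\mathbf R}(\mathcal A)\ge e^{-(1+\epsilon)n\nu}\Pr\nolimits_{\mathbf R'}\big(\mathcal A,\ V\le(1+\epsilon)n\nu\big). \tag{A.1}$$

Split $\mathbf G$ into its first $d+1$ rows $\mathbf G_1$ and the remaining rows $\mathbf G_2$. Under $\mathbf R'$, interlacing gives

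$$z_{d+1}\ge\nu\xi,\qquad \xi=\frac{(m-d-1)\,\sigma_{d+1}^2(\mathbf G_1)}{\|\mathbf G_2\|_F^2}.$$

The variable $\xi$ is almost surely positive, and its law does not depend on $\mathbf R'$.

For fixed $m,n$, choose $\nu$ so large that $\Pr_{\mathbf R'}(\mathcal A)\ge1/2$ whenever $\rho\ge\nu$, and take $\epsilon=3$. Markov's inequality and (A.1) give the floor $e^{-4n\nu}/4$.

For the second claim, take $\nu=(1+\epsilon)\frac m{2n}\log n$. Under $\mathbf R'$, both $\xi$ and $V/(n\nu)$ tend to one in probability. By (5), $q_{d+1}\ge(1-o_P(1))\nu$. The probability on the right of (A.1) therefore tends to one. Let $\epsilon\downarrow0$. ∎

## Appendix B: Proofs of Theorem 1 and (17)

### A. Preliminary Bounds

For a matrix $\mathbf Z$, put $t_j(\mathbf Z)=\sum_{i>j}\sigma_i^2(\mathbf Z)$.

*Lemma 2:* For $1\le j\le K$ and real $0<s\le m-j$,

$$s\,[\Delta_j-1-\log(1+s)]\le q_j\le(m-j)\log\frac{t_{j-1}(\mathbf X)}{t_j(\mathbf X)}.$$

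*Proof:* We have $q_j=(m-j)\log\frac{a(j-1)}{a(j)}+\log\frac{a(j-1)}{\ell_j}$. The last term is nonpositive and $a(j-1)/a(j)\le t_{j-1}/t_j$, which gives the upper bound.

The function $p\mapsto p\log(1+(z_j-1)/p)$ is nondecreasing. Replacing $m-j+1$ by $s+1$ in (5) gives $q_j\ge s\log z_j-(s+1)\log(s+1)$. Now use $\log z_j\ge\Delta_j$ and $\log(1+s)\le s$. ∎

*Lemma 3:* Let $\mathbf Z\in\mathbb C^{p\times p'}$ be standard Gaussian, with $1\le h<\min(p,p')$ and $0<\theta<1$. Then $\mathbb E\,e^{\|\mathbf Z\|^2/2}\le4^{p+p'}$, and

$$\mathbb E\prod_{i=1}^h\Big(\frac{t_{i-1}(\mathbf Z)}{t_i(\mathbf Z)}\Big)^{\theta(p-i)(p'-i)}\le\Big(\frac2{1-\theta}\Big)^{h(p+p')}.$$

*Proof:* We iterate an estimate of Edelman [18]. Assume $p\le p'$. The ordered squared singular values have density [18]

$$f_{p,p'}(\mu)=\prod_{i=1}^p\frac{\mu_i^{p'-p}e^{-\mu_i}}{(p-i)!\,(p'-i)!}\prod_{i<j}(\mu_i-\mu_j)^2.$$

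Since $\mu_1-\mu_j\le\mu_1$, this is at most $\binom{p+p'-2}{p-1}$ times the product of the $\mathrm{Gamma}(p+p'-1)$ density at $\mu_1$ and $f_{p-1,p'-1}(\mu_2,\dots,\mu_p)$. The first claim follows.

After $h$ steps, the law of $(\mu_1,\dots,\mu_h,t_h)$ is at most $2^{h(p+p')}$ times that of independent gamma variables. Their shapes are $b_i=p+p'-2i+1$ for $i\le h$, and $(p-h)(p'-h)$. Under this product law, the ratios $t_i/t_{i-1}$ are independent $\mathrm{Beta}(c_i,b_i)$ variables with $c_i=(p-i)(p'-i)$. Their moments of order $-\theta c_i$ are

$$\prod_{l=0}^{b_i-1}\frac{c_i+l}{(1-\theta)c_i+l}\le(1-\theta)^{-b_i}.\qquad∎$$

Let $\mathbf Y$ consist of the first $d$ rows of $\mathbf X$, and $\mathbf W$ of the remaining rows.

*Lemma 4:* For $0\le k<d$ and $x>0$,

$$\Pr\big(\sigma_{k+1}^2(\mathbf Y)\le nx\big)\le C^n\prod_{i=k+1}^d\min(1,x/\lambda_i)^{n-k}.$$

*Proof:* As in rank-revealing factorizations [19], choose the set $I$ of $k$ rows with the largest Gram determinant. That determinant is at least $2^{-d}\prod_{i\le k}\sigma_i^2(\mathbf Y)$, because the principal minors of order $k$ sum to at least this product. By interlacing, any $k+1$ rows have Gram determinant at most $\prod_{i\le k+1}\sigma_i^2(\mathbf Y)$. Hence every other row is within squared distance $2^d\sigma_{k+1}^2(\mathbf Y)$ of the span of the rows in $I$.

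For a fixed set $I$, these squared distances are independent $\lambda_i\,\mathrm{Gamma}(n-k)$ variables. Each is at most $2^dnx$ with probability at most

$$\min\Big\{1,\frac{(2^dnx/\lambda_i)^{n-k}}{(n-k)!}\Big\}\le(2^de)^n\min(1,x/\lambda_i)^{n-k}.$$

The product of these bounds over $i\notin I$ is largest for $I=\{1,\dots,k\}$. Sum over $I$. ∎

Put $\mu_i=n\ell_i$, $\Gamma=4(m+n)L$, and $\mathcal G=\{\|\mathbf G\|^2\le\Gamma\}$. Lemma 3 and $L\ge2+\log\rho$ give

$$\Pr(\mathcal G^c)\le e^{-(m+n)L}\le\rho^{-n},\qquad \mu_i\le\Gamma\rho^{\gamma_i}\ \text{ for all }i\text{ on }\mathcal G. \tag{B.1}$$

Also, $\mu_i\ge\sigma_i^2(\mathbf Y)$ for $i\le d$. Below, $\Lambda$ denotes any factor of the form $L^{C(m+n)}$. It absorbs $C^n$ and $(\Gamma/n)^{Kn}$, since $(\Gamma/n)^n\le(4L)^ne^m$.

### B. False Alarm

A false alarm of (8) implies $S_d>\alpha_d\Delta_d$. It suffices to prove that, for $d<K$ and $0<\alpha\le n-d+1$,

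$$\Pr(S_d\ge\alpha\Delta_d)\le\Lambda\rho^{-\alpha}. \tag{B.2}$$

Condition on $\mathbf Y$, put $\eta=\sigma_d^2(\mathbf Y)$, and suppose first that $\eta\ge2\Gamma$. After a unitary change of the columns, $\mathbf Y=[\mathbf Y_1,\mathbf 0]$ and $\mathbf W=[\mathbf W_1,\mathbf W_2]$. Here $\mathbf W_1$ and $\mathbf W_2$ are independent standard Gaussian matrices, and $\mathbf W_2$ has size $(m-d)\times(n-d)$.

Define $\mathbf B=(\mathbf I+2\mathbf W_1\mathbf W_1^H/\eta)^{-1/2}$. For every vector $\mathbf b$,

$$\min_{\mathbf v}\Big\{\frac\eta2\|\mathbf v\|^2+\|\mathbf W_1\mathbf v+\mathbf b\|^2\Big\}=\|\mathbf B\mathbf b\|^2.$$

Consequently,

$$\|\mathbf Y_1\mathbf v_1\|^2+\|\mathbf W_1\mathbf v_1+\mathbf W_2\mathbf v_2\|^2\ge\frac\eta2\|\mathbf v_1\|^2+\|\mathbf B\mathbf W_2\mathbf v_2\|^2.$$

On $\mathcal G$ we have $\|\mathbf B\mathbf W_2\|^2\le\Gamma\le\eta/2$. Comparing the ordered eigenvalues of the two quadratic forms gives $t_{d+i}(\mathbf X)\ge t_i(\mathbf B\mathbf W_2)$. Moreover, $t_d(\mathbf X)\le\|\mathbf W_2\|_F^2$, because setting $\mathbf W_2$ to zero leaves a matrix of rank $d$.

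By Lemma 2, $S_d\le\sum_{j=d+1}^KN_j\log(t_{j-1}(\mathbf X)/t_j(\mathbf X))$. This expression increases in $t_d$ and decreases in every later $t_j$. On $\mathcal G$, therefore,

$$S_d\le H(\mathbf B\mathbf W_2)+N_{d+1}\log\frac{\|\mathbf W_2\|_F^2}{\|\mathbf B\mathbf W_2\|_F^2},\qquad H(\mathbf Z)=\sum_{i=1}^{K-d}N_{d+i}\log\frac{t_{i-1}(\mathbf Z)}{t_i(\mathbf Z)}. \tag{B.3}$$

Let $\mathbf z$ be standard Gaussian in $\mathbb C^J$, let $\mathbf T$ be invertible, and let $f\ge0$ be invariant under positive scaling. Then

$$\mathbb E\big[f(\mathbf T\mathbf z)\,(\|\mathbf z\|/\|\mathbf T\mathbf z\|)^{2J}\big]=|\det\mathbf T|^{-2}\,\mathbb Ef(\mathbf z). \tag{B.4}$$

Indeed, both sides equal $\pi^{-J}\int f(\mathbf T\mathbf z)e^{-\|\mathbf T\mathbf z\|^2}d\mathbf z$, the left by polar coordinates and the right by substitution.

Set $\theta=1-1/L$. The norm ratio in (B.3) is at least one, and $\theta N_{d+1}\le N_d$. Given $\mathbf W_1$, apply (B.4) to the map $\mathbf W_2\mapsto\mathbf B\mathbf W_2$, with $J=N_d$ and $f=e^{\theta H}$. When $\|\mathbf W_1\|^2\le\Gamma$, the determinant factor is $(\det\mathbf B)^{-2(n-d)}\le2^{dn}$. Lemma 3 now gives

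$$\mathbb E\big[e^{\theta S_d}1_{\mathcal G}\mid\mathbf Y\big]\le2^{dn}(2L)^{K(m+n)}\le\Lambda.$$

On $\mathcal G$ we have $\Delta_d\ge\log(\eta/\Gamma)$. By Markov's inequality,

$$\Pr(S_d\ge\alpha\Delta_d,\ \mathcal G\mid\mathbf Y)\le\Lambda\,(2\Gamma/\eta)^{\theta\alpha}. \tag{B.5}$$

This also holds when $\eta<2\Gamma$, since the right side then exceeds one.

Put $\zeta=\eta/(n\rho)$. Lemma 4 with $k=d-1$ gives $\Pr(\zeta\le x)\le C^nx^{n-d+1}$. As $\alpha\le n-d+1$,

$$\mathbb E\,\zeta^{-\theta\alpha}\le1+C^n\int_1^\infty u^{-1/\theta}du\le C^nL.$$

Finally, $\rho^{-\theta\alpha}\le e^n\rho^{-\alpha}$. Averaging (B.5) and adding $\Pr(\mathcal G^c)$ proves (B.2).

### C. Missed Detection

Suppose that $\mathcal G$ holds and $\hat d_{\rm S}=k<d$. Define $x$ by $\mu_{k+1}=\Gamma\rho^x$. By (B.1), $x\le\gamma_{k+1}$ and $\Delta_k\le(\gamma_k-x)\log\rho$. Summation by parts gives

$$\sum_{j=k+1}^dN_j\Delta_j=\sum_{i=k+1}^d(N_{i-1}-N_i)\log\frac{\mu_{k+1}}{\mu_i}+N_d\log\frac{\mu_{k+1}}{\mu_{d+1}}\ge\Phi(x)\log\rho,$$

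because $\log(\mu_{k+1}/\mu_i)\ge(x-\gamma_i)^+\log\rho$ for $k<i\le d+1$.

Let $\beta=\min(1,L/m)$. Lemma 2 with $s=\beta(m-j)\le L$ yields $(n-j)q_j\ge\beta N_j(\Delta_j-4\log L)$. Since all $q_j$ are nonnegative, $S_k\le\alpha_k\Delta_k$ implies

$$\Phi(x)\log\rho-4Kmn\log L\le\Big(1+\frac mL\Big)\alpha_k(\gamma_k-x)\log\rho. \tag{B.6}$$

Suppose that $x>w_k$. Then $x>0$, so $\alpha_k(\gamma_k-x)\log\rho\le nL$. The function $\Phi(x)-\alpha_k(\gamma_k-x)$ vanishes at $w_k$ and has slope at least $N_d$ for $x>0$. Thus (B.6) gives

$$N_d(x-w_k)\log\rho\le(4K\log L+1)\,mn.$$

As $N_d\ge mn/(K+1)^2$, we obtain $\rho^x\le L^C\rho^{w_k}$. This is also true when $x\le w_k$.

It follows that $\sigma_{k+1}^2(\mathbf Y)\le\Gamma L^C\rho^{w_k}$. Lemma 4 and (B.1) give

$$\Pr(\hat d_{\rm S}=k)\le\Lambda\rho^{-\Psi_k(w_k)}+\rho^{-n}. \tag{B.7}$$

Summing over $k<d$ and using $M(\boldsymbol\gamma)<n$ completes the proof of Theorem 1. ∎

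### D. Proof of (17)

Write $E=E^\star$, and note that $E<F\le n-d+1$. If $\hat d_{\rm B}=k>d$, then

$$\sum_{j=d+1}^kq_j\ge\frac E{n-k}\log\frac{\ell_1}{\ell_k}-\frac E{n-d}\log\frac{\ell_1}{\ell_d}\ge\frac{E\Delta_d}{n-k}.$$

Hence $S_d\ge E\Delta_d$, and (B.2) applies.

If $\hat d_{\rm B}<d$, then $(n-d)q_d\le E\log(\ell_1/\ell_d)$, since the PF and all $q_j$ are nonnegative. On $\mathcal G$, write $\mu_d=\Gamma\rho^x$. Lemma 2 gives (B.6) with $\Phi(x)$, $\alpha_k$, and $\gamma_k$ replaced by $N_dx$, $E$, and $\gamma_1$. The corresponding root is

$$w=\frac{E\gamma_1}{N_d+E}\le\frac{E(1+\delta)}{N+E}=1-\frac EF,$$

where the equality is (16). The argument leading to (B.7), with $k=d-1$, now yields

$$\Pr(\hat d_{\rm B}<d)\le\Lambda\rho^{-(n-d+1)(1-w)}+\rho^{-n}\le\Lambda\rho^{-E}.\qquad∎$$

## Appendix C: Proof of Lemma 1

In terms of the ordered squared singular values, Lebesgue measure on $\mathbb C^{m\times n}$ is proportional to $\prod_i\mu_i^{|m-n|}\prod_{i<j}(\mu_i-\mu_j)^2\,d\mu$, as in the density $f_{p,p'}$ above. On $\mathcal B$ we have $\mu_j\le\mu_i/2$ for $i<j$. Hence

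$$\mathrm{vol}(\mathcal B)\ge\kappa\,\rho^{\sum_{i\le r}(m+n-2i+1)y_i}. \tag{C.1}$$

Let $b_1\ge\dots\ge b_m\ge0$ satisfy $b_i\ge y_i$ for $i\le r$. Give $\mathbf R$ the eigenvalues $\rho^{b_j}$ and Haar-distributed eigenvectors. The resulting mixture has density

$$p_b(\mathbf X)=\pi^{-mn}\rho^{-n\sum_jb_j}\int\exp\Big(-\sum_{i\le r}\sum_{j\le m}\mu_i\rho^{-b_j}|U_{ji}|^2\Big)d\mathbf U.$$

On $\mathcal B$, every term with $j\le i$ is at most one. The terms with $j>i$ are at most one on the event

$$|U_{ji}|^2\le\rho^{-(y_i-b_j)^+}\qquad(i\le r,\ j>i). \tag{C.2}$$

The map from a unitary matrix to its strictly lower triangular entries is a submersion at the identity, because those entries of a skew-Hermitian matrix are unconstrained. Their joint law therefore dominates a positive multiple of Lebesgue measure near zero. So (C.2) has probability at least $\kappa\prod_{i\le r,\,j>i}\rho^{-(y_i-b_j)^+}$. Together with (C.1), this gives $\mathrm{vol}(\mathcal B)\inf_{\mathcal B}p_b\ge\kappa\rho^{-I(b)}$, where

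$$I(b)=n\sum_jb_j+\sum_{i\le r,\ j>i}(y_i-b_j)^+-\sum_{i\le r}(m+n-2i+1)y_i.$$

For $t>0$, let $u(t)=\#\{i:y_i>t\}$ and $v(t)=\#\{j:b_j>t\}\ge u(t)$. Writing each term as an integral over levels gives

$$I(b)=\int_0^\infty\big[nv+u(m-v)-u(m+n-u)\big]dt=\int_0^\infty(n-u)(v-u)\,dt.$$

For $Q$, take $b=\boldsymbol\gamma$. Then $u=v$ for $t<w$, and $u=\min(k,v)$ for $t>w$. Thus

$$I(b)=(n-k)\int_w^\infty(v-k)^+dt=\Psi_k(w).$$

For $Q'$, take $b=(\gamma_1,\dots,\gamma_k,w,\dots,w)$, which has $k$ sources and parameters $(\boldsymbol\gamma',\rho')$. Then $u=v$ for $t>w$. For $t<w$, we have $v=m$ and $u=\#\{i:\gamma_i>t\}$. Since $N_u=\sum_{u<i\le r}(m+n-2i+1)$,

$$I(b)=\int_0^wN_{u(t)}\,dt=\Phi(w).\qquad∎$$
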